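# Tell-Tale Thresholds for Substitutable Languages over Infinite Alphabets under Random Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Numaya et al. (2023) turned a learner for a class of predicates into a learner for substitutable context-free languages (CFLs) whose letter classes are such predicates. This paper asks how many *random* sentences such amplification needs. We fix a substitutable CFL as a skeleton and replace each non-constant letter uniformly by one of $q$ members of a predicate. The answer depends on one integer $r$, the *novelty* of the skeleton.

Suppose that $r\ge2$ and the predicates include the singletons. Then $o(q^{(r-1)/2})$ sentences are, with high probability, not a tell-tale: they fit a strictly smaller substitutable language whose letter classes are predicates. A new learner matches this threshold for arithmetic progressions. With finite sets as predicates the threshold is $q^{r/2+o(1)}$, so predicates lower it by at most about $\sqrt q$.

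The smaller language can be made context-free if $r=2$, if the skeleton is finite, or if every sentence has at least $r$ non-constant letters. In these cases the sample contains no characteristic set of any learner for the class. For the other skeletons we obtain this conclusion for $o(q^{r/12})$ sentences. Finally, an algorithm with polynomially many black-box calls to the predicate learner may need $\Omega(q)$ sentences even to guess a two-rule grammar.

**Keywords:** Identification in the limit; Substitutable; Infinite alphabets; Lower bounds; Random groups

## 1. Introduction

Predicates let a small automaton or grammar describe a language over a huge alphabet, and one hopes that they make the cost of learning independent of the alphabet as well. Argyros and D'Antoni (2018) realized this hope in query learning by building a learner for symbolic automata from a learner for predicates. Numaya et al. (2023) gave a counterpart for positive data, based on Clark and Eyraud's (2007) learner for substitutable CFLs. As evidence of efficiency they exhibited a small *semi-characteristic set*. That set relies on sentences that differ in a single letter. A teacher can easily supply such sentences, but over a large alphabet they rarely occur by chance.

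This paper determines how far a better learner can shorten the wait. We ask when a random sample becomes a *tell-tale* (Angluin, 1980), which it must be before it can be characteristic for any learner. Letters are drawn from sets of size $q$, and the skeleton of the target has a novelty $r$. We first give a learner that compares contexts modulo the predicates learned so far. For arithmetic progressions it succeeds once the sample size grows faster than $q^{(r-1)/2}$ (Theorem 8). On the running example of Numaya et al. this is $\sqrt q$, where their learner needs $\Omega(q)$.

Our main result is the matching lower bound, for all predicate classes that include the singletons (Theorem 15). It holds for every skeleton if the competing languages need not be context-free. With context-free competitors it holds for the skeletons listed in the abstract, and with exponent $r/12$ for all others with $r\ge 2$. Appendix A shows that closing this gap involves the finite quotients of random groups.

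Clark (2006) and Shibata and Yoshinaka (2016) gave upper bounds for distributional learning from random sentences over finite alphabets. Kuriyama (2014, 2026) proved lower bounds on characteristic sets chosen by a teacher, and the latter work uses lattices of differences between examples. To our knowledge, thresholds for random tell-tales of substitutable languages have not been determined before. Our tools come from random groups (Gromov, 1993; Ollivier, 2005), in the regime of bounded relator length studied by Ashcroft and Roney-Dougal (2020), and from width lower bounds in proof complexity (Ben-Sasson and Wigderson, 2001).

## 2. Preliminaries

### 2.1. Identification in the limit from positive data

A *presentation* of a language $L$ is an infinite sequence whose set of members is $L$. A learner *identifies* a class $\mathcal L$ if, on each presentation of each $L\in\mathcal L$, its hypotheses stabilize on a description of $L$ (Gold, 1967). A finite set $W\subseteq L$ is a *tell-tale of $L$ in $\mathcal L$* if no $L'\in\mathcal L$ satisfies $W\subseteq L'\subsetneq L$. The following fact is standard.

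**Lemma 1** *Suppose that a learner is eventually always correct on every presentation of every language in $\mathcal L$. If, after reading the elements of $W\subseteq L$, it is correct for $L$ whatever examples of $L$ follow, then $W$ is a tell-tale of $L$ in $\mathcal L$.*

**Proof** If $W\subseteq L'\subsetneq L$ with $L'\in\mathcal L$, the learner fails when the input continues with a presentation of $L'$. ■

Thus every characteristic set (de la Higuera, 1997) is a tell-tale. Likewise, a learner for $\mathcal L$ that abandons a hypothesis only upon a counterexample cannot output $L$ before seeing a tell-tale.

### 2.2. Languages and grammars

Let $\Sigma$ be a countable alphabet. A language $L\subseteq\Sigma^+$ is *substitutable* if

$$uxv,\ uyv,\ u'xv'\in L\implies u'yv'\in L \tag{1}$$

for all $u,v,u',v'\in\Sigma^*$ and $x,y\in\Sigma^+$. Two strings are *congruent* if they occur in exactly the same contexts in $L$. The *letter classes* of $L$ are the classes into which congruence divides the letters occurring in $L$.

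Let $\Psi$ be a set of *predicates*. Each $\varphi\in\Psi$ denotes a nonempty set $[\![\varphi]\!]\subseteq\Sigma$, and membership is uniformly decidable. We often identify a predicate with its set. A *$\Psi$-CFG* is a context-free grammar with predicates in place of terminals, where $\varphi$ derives every member of $[\![\varphi]\!]$.

**Definition 2** *The class $\Psi\text{-}\mathcal S$ consists of the substitutable languages that have finitely many letter classes, each of them a predicate. Those generated by $\Psi$-CFGs form the class $\Psi\text{-}\mathcal{SCFL}$ of Numaya et al. (2023).*

A learner is *sound* if its hypothesis is contained in every language of $\Psi\text{-}\mathcal S$ that contains the data. A sound learner can output $L$ only on a tell-tale of $L$ in $\Psi\text{-}\mathcal S$.

**Example 1** *Let $\Psi_{\rm ap}$ consist of the progressions $\{dt+e\mid t\in\mathbb N\}$ with $0\le e<d$, together with the singletons. This is the example class of Numaya et al. with singletons added, which their gcd procedure needs after a single example. Let $\Psi_{\rm fin}$ consist of the nonempty finite sets. Then $\Psi_{\rm fin}\text{-}\mathcal{SCFL}$ is the class of ordinary substitutable CFLs over finite subalphabets.*

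**Theorem 3 (Clark and Eyraud, 2007)** *From a finite sample $X$ one can compute in polynomial time a CFG $\mathrm{CE}(X)$ whose language contains $X$ and is contained in every substitutable superset of $X$. Every substitutable CFL $K$ over a finite alphabet has a finite* core *$K_0\subseteq K$ such that $\mathrm{CE}(X)$ generates $K$ whenever $K_0\subseteq X\subseteq K$.*

The construction commutes with renaming letters.

### 2.3. Our learning target

A *skeleton* is a substitutable CFL $K$ over a finite alphabet $\Delta$ in which every letter occurs and no two letters are congruent. Let $\sigma$ assign pairwise disjoint predicates to the letters of $\Delta$. Our target is $L=\sigma(K)$, obtained by replacing each occurrence of each $\delta$ by any member of $\sigma(\delta)$. Its letter classes are the sets $\sigma(\delta)$. Every language in $\Psi\text{-}\mathcal{SCFL}$ has this form, as one sees by keeping one letter from each class.

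Fix a nonempty set $O\subseteq\Delta$ of *open* letters. Each open $\delta$ has a *window* $Q_\delta\subseteq\sigma(\delta)$ of size $q$. The other letters are *constants*, for which $Q_\delta=\sigma(\delta)$ is a singleton. Fix also a distribution $\mu$ with support $K$ under which all moments of the length are finite.

A *random sentence* is obtained by drawing a string from $\mu$, called its skeleton, and replacing each occurrence of each $\delta$ independently by a uniform member of $Q_\delta$. In Section 4, $W$ is the set of $m=m(q)\ge1$ independently drawn sentences. *With high probability* (w.h.p.) means with probability tending to $1$ as $q\to\infty$, while $K$, $O$ and $\mu$ stay fixed.

For $U\subseteq\Delta$, let $|y|_U$ count the positions of $y$ that carry letters of $U$.

**Definition 4** *The* novelty *of $K$ is*

$$r=\max_{\varnothing\ne U\subseteq O}\ \min\{\,|y|_U \mid y\in K,\ |y|_U\ge1\,\}.$$

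So whichever open classes remain unknown, some sentence contains between $1$ and $r$ letters from them.

**Example 2** *The skeleton $\{x^ncy^n\mid n\ge0\}$ with all letters open underlies the running example of Numaya et al. Its novelty is $2$, attained by $U=\{x,y\}$. For fixed $n$, the skeletons $\{x^n\}$ and $(x^n)^+$ have novelty $n$. For $n\ge2$, the skeleton $\{cy,\ xy^n\}$ with $c$ constant and $x,y$ open has novelty $1$.*

## 3. Learner

For the upper bounds we assume that $\Psi$ has a *closure learner* $\Lambda$. Given a nonempty finite subset $S$ of some predicate, $\Lambda$ returns the least predicate containing $S$. We also assume that one can decide whether two predicates intersect. Both classes of Example 1 qualify.

Algorithm 1 groups the observed letters into blocks before it builds a grammar. Comparing contexts modulo known classes is a familiar device in distributional clustering. Here it lets a class learned from short sentences help with longer ones.

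**Algorithm 1:** Hypothesis construction

> **Input:** a finite sample $W$
>
> Partition the letters of $W$ into singleton blocks;
>
> **while** one of the following rules applies **do**
>
> - (M1) if $B\neq B'$ are blocks and $\Lambda(B)$ intersects $\Lambda(B')$, merge them;
> - (M2) if two equally long sentences of $W$ have letters from the same block at all positions but one, merge the two blocks at that position;
>
> **end**
>
> Choose a representative of each block, and obtain $X$ from $W$ by replacing every letter by its representative;
>
> **Output** $\mathrm{CE}(X)$ with the representative of each block $B$ replaced by $\Lambda(B)$.

There are fewer merges than letters, so the algorithm takes polynomial time apart from the operations on predicates.

**Lemma 5** *If $W\subseteq M\in\Psi\text{-}\mathcal S$, then each block lies in a letter class of $M$, and the output language lies between $W$ and $M$.*

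**Proof** The claim on blocks holds initially. While it holds, $\Lambda(B)$ lies in the letter class containing $B$, so (M1) preserves it. Suppose that (M2) applies to $uav$ and $u'bv'$, with $a$ and $b$ at the exceptional position. Replacing letters by congruent ones gives $ubv\in M$, so $a$ and $b$ are congruent.

It follows that $X\subseteq M$. By Theorem 3, the language of $\mathrm{CE}(X)$ lies between $X$ and $M$. The last step only substitutes congruent letters, and it recovers all of $W$. ■

For a sample of $L=\sigma(K)$, call $\delta\in\Delta$ *resolved* if some final block $B$ has $\Lambda(B)=\sigma(\delta)$. By (M1), $B$ is then the only block inside $\sigma(\delta)$.

**Lemma 6** *If every letter of $\Delta$ is resolved and the skeletons of the sample include the core $K_0$, then the output generates $L$.*

**Proof** Up to renaming, $X$ is the set of skeletons of the sample. So $\mathrm{CE}(X)$ generates $K$, and the last step applies $\sigma$. ■

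**Theorem 7** *Suppose in addition that $\Psi$ is identifiable from positive data. Run Algorithm 1 on all data so far, initially and whenever an example is not generated by the current hypothesis. This sound learner identifies $\Psi\text{-}\mathcal{SCFL}$.*

**Proof** Each $\sigma(\delta)$ has a finite tell-tale $T_\delta$ among the predicates (Angluin, 1980), so $\Lambda(T_\delta)=\sigma(\delta)$. Eventually the skeletons of the data include $K_0$, and the letters of each $T_\delta$ have appeared in one common context. By (M2) and Lemma 6, any later call is correct and is the last one. If there is no later call, the current hypothesis generates all of $L$ and is correct by Lemma 5. ■

## 4. Learning efficiency

### 4.1. Upper bound

**Theorem 8** *Let $\Psi$ have a closure learner and an intersection test, and let $\Lambda(Q_\delta)=\sigma(\delta)$ for all $\delta$. Suppose that either*

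*(i) $\Psi=\Psi_{\rm ap}$, each open window consists of the $q$ least members of its class, and $m/q^{(r-1)/2}\to\infty$; or*

*(ii) $m\ge q^{\max(1,\,r/2)+\epsilon}$ for a fixed $\epsilon>0$.*

*Then w.h.p. Algorithm 1 outputs a grammar for $L$ on every finite $W'$ with $W\subseteq W'\subseteq L$. In particular, $W$ is w.h.p. a tell-tale of $L$ in $\Psi\text{-}\mathcal S$.*

**Proof** Put $U_1=O$. While $U_j\neq\varnothing$, choose $y_j\in K$ with $1\le|y_j|_{U_j}\le r$, mark a position of $y_j$ carrying some $\delta_j\in U_j$, and put $U_{j+1}=U_j-\{\delta_j\}$. Choose integers $T=T(q)\to\infty$ with $T=o(m)$ and $T=o(m^2/q^{r-1})$. In case (ii) take $T=\lceil q\log^2q\rceil$.

W.h.p. the skeletons of $W$ include $K_0$, and each $y_j$ is drawn at least $2n$ times, where $n=\lfloor m\min_j\mu(y_j)/4\rfloor$. Fix $j$ and consider the first $2n$ draws with skeleton $y_j$. The *value* of a draw is its letter at the marked position. Its *key* is the tuple of its letters at the other $U_j$-positions. Keys are uniform over at most $q^{r-1}$ possibilities and are independent of values.

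Scan these draws, pairing each with an earlier unpaired draw of the same key if there is one. Unpaired draws have distinct keys. During the last $n$ draws, as long as fewer than $T$ pairs exist, at least $n-2T\ge n/2$ draws are unpaired. The next draw is then paired with conditional probability at least $n/(2q^{r-1})$. Since $T=o(n^2/q^{r-1})$, comparison with a binomial variable shows that w.h.p. $T$ pairs are formed. Their values are $T$ independent uniform elements of $Q_{\delta_j}^2$.

In case (ii), these pairs w.h.p. form a connected graph on $Q_{\delta_j}$ (Erdős and Rényi, 1960).

In case (i), number the members of $\sigma(\delta_j)$ as $0,1,2,\dots$. Given that the two values of a pair differ, a prime $p$ divides their difference with probability at most $1/p$. Since $\sum_p p^{-2}<1/2$, two pairs have nonzero coprime differences with probability at least $1/8$. Hence w.h.p. some two of the $T$ pairs have this property.

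Assume these events for all $j$, and consider the final partition for $W'$. The constants are resolved, since they occur. Suppose that $\delta_1,\dots,\delta_{j-1}$ are resolved. Two paired draws with skeleton $y_j$ then agree blockwise outside the marked position. As (M2) no longer applies, their values lie in one block.

In case (ii), one block therefore contains $Q_{\delta_j}$. In case (i), the progressions generated by the two special pairs intersect, by the Chinese remainder theorem. By (M1), one block contains both pairs, and its closure is $\sigma(\delta_j)$. In both cases $\delta_j$ is resolved. Lemmas 6 and 5 finish the proof. ■

### 4.2. Lower bound

We now drop the assumptions of Section 3. Let $r\ge2$ and $0<\alpha<r/2$, and put $\gamma=1-2\alpha/r$. Fix a set $U$ attaining the maximum in Definition 4, and let $A=\bigcup_{\delta\in U}Q_\delta$. Let $\pi$ erase all letters outside $\bigcup_{\delta\in U}\sigma(\delta)$. For $w\in L$, the string $\pi(w)$ is empty or has length at least $r$.

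Our competitors have the form

$$L_R=\{\,w\in L\mid\pi(w)\in R\,\},\qquad R\subseteq A^*.$$

Call $R$ *closed* if it satisfies (1) also when $x$ or $y$ is empty. Call it *separating* if no two of its strings of equal length differ in exactly one position.

**Lemma 9** *Let $R$ be closed. Suppose that $\Psi$ includes the nonempty finite sets, or that $\Psi$ includes the singletons and $R$ is separating. Then $L_R\in\Psi\text{-}\mathcal S$. If moreover $R$ is regular or $|y|_O$ is bounded on $K$, then $L_R\in\Psi\text{-}\mathcal{SCFL}$.*

**Proof** Condition (1) for $L_R$ follows from (1) for $L$ and for $R$. Letters that share a context in $L_R$ share one in $L$. Hence each letter class of $L_R$ is a set $\sigma(\delta)$ with $\delta\notin U$ or a subset of the finite set $A$. If $R$ is separating, the latter classes are singletons.

If $|y|_O$ is bounded, we can replace $R$ by a finite subset without changing $L_R$. So let $R$ be regular. Substitute $Q_\delta$ for each $\delta\in U$ in $K$, and impose the regular condition that the $A$-letters spell a member of $R$. This gives a CFL over $A\cup(\Delta-U)$. Replacing its terminals by predicates gives $L_R$. ■

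Let $z_0,\dots,z_n$ be a list of nonempty strings over $A$. For a set $S$ of indices, let $\mathrm{rep}(S)$ be the total length of the strings $z_i$ with $i\in S$ minus the number of distinct letters in them. In any concatenation of these strings, this counts the *repeats*, that is, the positions whose letter has occurred earlier. The list is *$D$-sparse* if

$$\mathrm{rep}(S)<\alpha|S|\qquad\text{whenever }1\le|S|\le D.$$

Let $w_1,\dots,w_m$ be the sample sentences. Let $w_0$ be an independent random sentence with a fixed skeleton having exactly $r$ letters from $U$. Our competitor will omit $w_0$.

**Lemma 10** *Let $z_0,\dots,z_n$ be nonempty, non-overlapping factors of $\pi(w_0),\dots,\pi(w_m)$, at places determined by the skeletons. If $m=o(q^\alpha)$, then for each fixed $D$ the list is w.h.p. $D$-sparse.*

**Proof** Let $Z=\sum_i|z_i|^{2\lceil\alpha D\rceil}$. Its expectation is $O(m)$, so $Z/q^\alpha\to0$ in probability. Condition on the skeletons. The letters are then independent, and each takes any given value with probability at most $1/q$.

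Let $|S|=t\le D$ and $e=\lceil\alpha t\rceil$. The total length $\ell$ of the strings indexed by $S$ is at most $t\prod_{i\in S}|z_i|$. If $\mathrm{rep}(S)\ge e$, there are $e$ positions that each copy an earlier position. This has probability at most $\ell^{2e}q^{-e}$. Summing over $S$ bounds the conditional probability of failure by

$$\sum_{t=1}^D t^{2\lceil\alpha t\rceil}\,(Z/q^\alpha)^t,$$

which tends to $0$ in probability. ■

Take some copies of strings from the list, allowing several copies of one string. A *proper matching* is a set of disjoint pairs of positions in these copies. The two positions of a pair must carry the same letter and must not be copies of the same position of the same $z_i$. The next proof orders the strings by multiplicity, as Ollivier (2004) does for relators.

**Lemma 11** *For a $D$-sparse list, a proper matching on $k$ copies with $1\le k\le D$ has fewer than $\alpha k$ pairs. If all strings have length at least $r$, more than $(r-2\alpha)k$ positions are therefore unmatched.*

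**Proof** Renumber the strings used as $z_1,\dots,z_t$, with multiplicities $k_1\ge\dots\ge k_t>k_{t+1}=0$. Let $\rho_i$ count the repeats of $z_1\cdots z_t$ that lie in $z_i$. Every pair contains a copy of a repeat, namely of the later of its two original positions. So the number of pairs is at most

$$\sum_i k_i\rho_i=\sum_j(k_j-k_{j+1})(\rho_1+\dots+\rho_j)<\sum_j(k_j-k_{j+1})\,\alpha j=\alpha k.$$
■

Our first construction of $R$ is elementary. As in width arguments (Ben-Sasson and Wigderson, 2001), a derivation cannot become large because no derivation has intermediate size.

**Lemma 12** *Let $D\ge3/\gamma$, and let $z_0,\dots,z_n$ be a $D$-sparse list of strings of length at least $r$. Then some finite closed set $R$ contains $z_1,\dots,z_n$ but not $z_0$. If $\alpha\le(r-1)/2$, it is separating.*

**Proof** Let $p(z)\in\mathbb Z^A$ be the vector of letter counts of $z$. For $\lambda\in\mathbb Z^{\{0,\dots,n\}}$, put $P\lambda=\sum_i\lambda_ip(z_i)$ and $\|\lambda\|=\sum_i|\lambda_i|$. We view $\lambda$ as $|\lambda_i|$ copies of each $z_i$, called positive or negative according to the sign of $\lambda_i$. Any matching of equal letters between positive and negative copies is proper. Define

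$$R=\Big\{\,z\in A^*\ \Big|\ p(z)=P\lambda\text{ for some }\lambda\text{ with }\lambda_0=0,\ \textstyle\sum_i\lambda_i=1,\ \|\lambda\|\le1/\gamma\,\Big\}.$$

This set is finite and contains $z_1,\dots,z_n$.

Let $uxv,uyv,u'xv'\in R$. Since $p(u'yv')=p(uyv)+p(u'xv')-p(uxv)$, we have $p(u'yv')=P\lambda$ for some $\lambda$ with $\lambda_0=0$, $\sum_i\lambda_i=1$ and $\|\lambda\|\le3/\gamma\le D$. There are $(\|\lambda\|-1)/2$ negative copies. All their positions can be matched, because $P\lambda$ is nonnegative. Lemma 11 gives

$$r(\|\lambda\|-1)/2<\alpha\|\lambda\|,$$

that is, $\|\lambda\|<1/\gamma$. Hence $u'yv'\in R$, and $R$ is closed.

Suppose that $z_0\in R$. Changing $\lambda_0$ to $-1$ in its witness gives $P\lambda=0$ with $1\le\|\lambda\|\le D$. All positions can then be matched, contrary to Lemma 11.

Finally, suppose that two strings of $R$ differ in exactly one position. The difference $\lambda$ of their witnesses is nonzero and has sum $0$, so $2\le\|\lambda\|\le D$. All but two positions can be matched. Lemma 11 gives $2>2(r-2\alpha)$, so $\alpha>(r-1)/2$. ■

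This construction does not cover sentences that $\pi$ erases completely. For those we use a group. We refer to Lyndon and Schupp (1977) for van Kampen diagrams and small cancellation. For a diagram $\Gamma$, let $|\partial\Gamma|$ be its boundary length and $a(\Gamma)$ the sum of the perimeters of its faces. We need the following local-to-global principle.

**Theorem 13 (Gromov; see Ollivier, 2005, Theorem 60)** *For all $\gamma>0$ and $\ell\geq 1$ there is $D_0$ with the following property. Take any finite presentation whose relators are nonempty, cyclically reduced and of length at most $\ell$. If $|\partial\Gamma|\ge\gamma\,a(\Gamma)$ for all reduced diagrams with at most $D_0$ faces, then $|\partial\Gamma|\ge\frac\gamma2a(\Gamma)$ for all reduced diagrams.*

A group is *residually finite* if every nontrivial element stays nontrivial in some finite quotient. Free groups are residually finite. So are groups with a finite $C'(1/6)$ presentation (Wise, 2004; Agol, 2013).

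**Lemma 14** *There is $D$, depending only on $r$ and $\alpha$, such that the following holds. Let $z_0,\dots,z_n$ be $D$-sparse, with $|z_0|=r$ and $r\le|z_i|<2r$ for all $i$. Let $G=\langle A\mid z_1,\dots,z_n\rangle$. Then*

*(i) $z_0\ne1$ in $G$;*

*(ii) if $\alpha\le(r-1)/2$, distinct letters of $A$ are distinct in $G$;*

*(iii) if $\alpha<1$ or $\alpha\le r/12$, then $G$ is residually finite.*

**Proof** Take an integer $D\ge\max(D_0,3/\gamma)$, with $D_0$ given by Theorem 13 for $\ell=2r$. If $\alpha<1$, also require $D\ge1/(1-\alpha)$.

Let $\Gamma$ be a reduced diagram with $k$ faces, $1\le k\le D$. Regard each face as a copy of a relator. The edges with a face on both sides define a matching. It is proper, since two faces that meet at the same position of the same relator are mirror images, which reducedness excludes. Unmatched positions lie on the boundary. By Lemma 11,

$$|\partial\Gamma|>a(\Gamma)-2\alpha k\ \ge\ \gamma\,a(\Gamma)\ \ge\ (r-2\alpha)k. \tag{2}$$

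Theorem 13 now shows that every reduced diagram with boundary length at most $r$ has at most $2/\gamma\le D-1$ faces.

(i) If $z_0=1$, some reduced diagram has boundary word $z_0$. An edge lying on no face would be read in both directions, which is impossible because $z_0$ has no inverse letters. Match the boundary positions with one copy of $z_0$. This gives a proper matching of all positions of at most $D$ copies, contrary to Lemma 11.

(ii) Suppose that distinct letters $b,b'$ are equal in $G$. Some reduced diagram has boundary word $b^{-1}b'$, and it has $k$ faces with $1\le k\le D$. By (2), $2>(r-2\alpha)k\ge k$, so $k=1$. But a conjugate of $z_i^{\pm1}$ has nonzero exponent sum, whereas $b^{-1}b'$ has exponent sum zero.

(iii) Let $\alpha<1$. Join two indices if their strings share a letter. A connected set of $D$ indices would have at least $D-1\ge\alpha D$ repeats, so all connected sets are smaller. Since $\mathrm{rep}$ is additive over components, $\mathrm{rep}(S)<|S|$ for every nonempty $S$. The strings indexed by $S$ have total length at least $2|S|$, so some letter occurs exactly once in them. We can therefore repeatedly delete a generator that occurs exactly once in the remaining relators, together with its relator. This does not change the group, so $G$ is free.

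Let $\alpha\le r/12$. Up to inversion, a piece of length $s\ge1$ is a string that occurs at two different places in cyclic relators $z_i$ and $z_j$. If $i\ne j$, then $s\le\mathrm{rep}(\{i,j\})<2\alpha$. If $i=j$, then $s$ positions each share their letter with another position, so $s/2\le\mathrm{rep}(\{i\})<\alpha$. In both cases $s<r/6$, so the presentation is $C'(1/6)$. ■

**Theorem 15** *Let $K$ have novelty $r\ge2$, and let $m=o(q^\alpha)$ with $\alpha>0$. Suppose that $\Psi$ includes the singletons and $\alpha\le(r-1)/2$, or that $\Psi$ includes the nonempty finite sets and $\alpha<r/2$. Then w.h.p. $W$ is not a tell-tale of $L$ in $\Psi\text{-}\mathcal S$. The same holds in $\Psi\text{-}\mathcal{SCFL}$ under any one of these conditions:*

*(a) every string of $K$ has at least $r$ open letters;*

*(b) the number of open letters in strings of $K$ is bounded;*

*(c) $\alpha<1$ or $\alpha\le r/12$.*

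**Proof** Put $z_0=\pi(w_0)$. It suffices to find a set $R$ as in Lemma 9 that contains $\pi(W)$ but not $z_0$, for then $W\subseteq L_R\subsetneq L$.

(Case 1) Condition (a) holds. Then $U=O$ attains the novelty. Put $z_i=\pi(w_i)$ for $1\le i\le m$. By Lemmas 10 and 12, a suitable finite $R$ exists w.h.p.

(Case 2) Condition (a) fails. Cut each nonempty $\pi(w_i)$, $i\ge1$, into consecutive factors of length $r$, appending the remainder to the last factor. Call the resulting strings $z_1,\dots,z_n$. By Lemma 10, Lemma 14 applies w.h.p. Let

$$R=\{\,z\in A^*\mid z=1\text{ in }G\,\}.$$

This set contains $\pi(W)$ and omits $z_0$. By cancellation in $G$ it is closed, and it is separating if $\alpha\le(r-1)/2$. Lemma 9 gives $L_R\in\Psi\text{-}\mathcal S$, and $L_R\in\Psi\text{-}\mathcal{SCFL}$ under (b).

Under (c), first replace $G$ by a finite quotient in which $z_0$ and all nontrivial elements $b^{-1}b'$ with $b,b'\in A$ remain nontrivial. Then $R$ keeps the properties above and is regular. ■

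### 4.3. Thresholds

Call $K$ *tame* if $r\le2$ or if (a) or (b) holds. All skeletons of Example 2 are tame. Theorems 8 and 15 combine as follows.

**Corollary 16** *Consider tell-tales in $\Psi\text{-}\mathcal S$ for an arbitrary skeleton, or in $\Psi\text{-}\mathcal{SCFL}$ for a tame one.*

*(i) Let $\Psi=\Psi_{\rm ap}$, with windows as in Theorem 8(i). The probability that $W$ is a tell-tale tends to $0$ if $m/q^{(r-1)/2}\to0$, and to $1$ if $m/q^{(r-1)/2}\to\infty$.*

*(ii) Let $\Psi=\Psi_{\rm fin}$, $Q_\delta=\sigma(\delta)$ and $r\ge2$. For each $\epsilon>0$, the probability tends to $0$ if $m\le q^{r/2-\epsilon}$, and to $1$ if $m\ge q^{r/2+\epsilon}$.*

The learner for $\Psi_{\rm fin}$ merely lists the letters it receives. For $r\ge2$, in the setting of the corollary, no predicate class with singletons improves on its threshold by more than a factor $q^{1/2+o(1)}$. For $r=1$, progressions remove the dependence on $q$ altogether.

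**Example 3** *Run the learner of Numaya et al. with the closure learner of $\Psi_{\rm ap}$. It generalizes a letter only after that letter has shared a context with another string in the sample.*

*For the skeleton $\{x^ncy^n\mid n\ge0\}$, generalizing a letter of $\sigma(x)$ requires two sentences of length at least $3$ that differ in one $x$-position only. This has probability at most $m^2/q^2$. That learner therefore needs $\Omega(q)$ sentences, while the threshold is $\sqrt q$.*

*For $\{cy,xy^n\}$, it requires two sentences that agree in all $n$ of their $y$-positions, and so needs $\Omega(q^{n/2})$ sentences. Algorithm 1 succeeds w.h.p. with any $m\to\infty$.*

### 4.4. Learners that guess

A learner that is not sound may output the target before seeing a tell-tale. We show, for a skeleton of novelty $2$, that guessing does not improve the exponent in Theorem 8(ii) when $\Lambda$ is a black box.

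Let $\Sigma=\{1,\dots,q\}\times\{0,1\}$ and $h=\lceil\log^3q\rceil$. For $\theta\in\{0,1\}^q$ and $b\in\{0,1\}$, put $A_b=\{(i,\theta_i\oplus b)\mid 1\le i\le q\}$. Let $\Psi_\theta$ consist of $A_0$, $A_1$, $\Sigma$, and the nonempty sets with fewer than $h$ letters, all given as explicit lists. Its closure learner $\Lambda_\theta$ recovers $A_b$ from any $h$ of its letters. The target is $L_\theta=A_0A_0\cup A_1A_1$ with the uniform distribution.

**Proposition 17** *Let $\theta$ be uniformly random. Suppose that a randomized algorithm receives $m\le q/10$ random sentences of $L_\theta$, makes $q^{O(1)}$ calls to $\Lambda_\theta$, and has no other information on $\theta$. Then it outputs $L_\theta$ with probability $o(1)$.*

**Proof** A random sentence is $(i,s)(j,s\oplus\theta_i\oplus\theta_j)$, where $i,j,s$ are uniform and independent of $\theta$. Consider the graph on $\{1,\dots,q\}$ with the sampled edges $\{i,j\}$. Given the sample, $\theta$ is determined up to an independent uniform flip on each component. W.h.p. all components have $O(\log q)$ vertices (Erdős and Rényi, 1960).

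Fix such a sample and the random choices of the algorithm. Simulate it, answering a call on $S$ by $S$ if $|S|<h$ and by $\Sigma$ otherwise. This run does not depend on the flips. A set of at least $h$ letters meets $\Omega(\log^2q)$ components, so it lies in $A_0$ or in $A_1$ with probability $2^{-\Omega(\log^2q)}$. Hence w.h.p. the simulated run is the real one. Its output is correct for at most two of the at least $2^{q-m}$ equally likely values of $\theta$. ■

## 5. Discussions

Amplifying a predicate learner yields small characteristic sets, but for $r\ge2$ random data take polynomially long in $q$ to contain one. Algorithm 1 has the optimal threshold for progressions among all sound learners. For tame skeletons, no learner for $\Psi_{\rm ap}\text{-}\mathcal{SCFL}$ has characteristic sets that appear earlier.

For skeletons that are not tame, we have not determined the exponent within $\Psi_{\rm ap}\text{-}\mathcal{SCFL}$. We have shown only that it lies between $\max(1,r/12)$ and $(r-1)/2$. By Appendix A, removing conditions (a)–(c) from Theorem 15 would give finite quotients that separate the generators of random positive $r$-gonal groups, at all densities below $1/2-1/(2r)$. To our knowledge, the existence of such quotients is open. Recent preprints show that hyperbolicity alone does not imply residual finiteness (OpenAI, 2026; Lee and Miasnikov, 2026).

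Apart from Proposition 17, our bounds do not apply to learners that guess from frequencies. Their complexity for concrete predicate classes remains to be studied, as do non-uniform distributions on letter classes.

## Appendix A.

For one regular skeleton, the tell-tale question in $\Psi\text{-}\mathcal{SCFL}$ is exactly a question about finite quotients. We use the theorem that a finitely generated group with context-free word problem is virtually free (Muller and Schupp, 1983; Dunwoody, 1985), and hence residually finite.

Let $r\ge2$, and let $K$ consist of the strings in $\{x,c\}^+$ whose number of $x$'s is divisible by $r$. Let $c$ be a constant, written $c$ also in $\Sigma$, and let $x$ be open with $\sigma(x)=Q_x=A$. The novelty is $r$. Let $\Psi$ consist of $A$ and the singletons.

**Proposition 18** *Let $m\ge q^{1+\epsilon}$ for a fixed $\epsilon>0$. W.h.p. the following are equivalent:*

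*(i) $W$ is not a tell-tale of $L$ in $\Psi\text{-}\mathcal{SCFL}$;*

*(ii) the group $\langle A\mid\pi(W)\rangle$ has a finite quotient in which the letters of $A$ are pairwise distinct.*

**Proof** Given (ii), let $R$ consist of the strings that are trivial in the quotient. It is regular, closed and separating. Lemma 9 gives $W\subseteq L_R\in\Psi\text{-}\mathcal{SCFL}$. Since $A$ is not a letter class of $L_R$, we have $L_R\subsetneq L$.

For the converse, w.h.p. $W$ contains $c$ and $cc$, and every $a\in A$ begins some sentence $av\in W$ and ends some sentence $ua\in W$, both with skeleton $x^r$. Let $W\subseteq L'\subsetneq L$ with $L'\in\Psi\text{-}\mathcal{SCFL}$. All sentences of $L'$ share the empty context, so $L'$ is the congruence class of $c$. Since $cc\in L'$, it is closed under concatenation. Thus $cav,uac\in L'$, so $ca$ and $ac$ are congruent to $a$.

The congruence classes of $(A\cup\{c\})^+$ therefore form a monoid with identity $L'$, in which every generator has a right inverse. This monoid is a group $H$, and it is a quotient of $\langle A\mid\pi(W)\rangle$. Its word problem over the monoid generators $A\cup\{c\}$ is $L'$ together with the empty string. So $H$ is residually finite.

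If two letters of $A$ were equal in $H$, their letter class would be $A$, the only predicate that is not a singleton. As $W$ contains a sentence with skeleton $x^r$, this would force $L'=L$. Hence the letters of $A$ are distinct in $H$, and so in some finite quotient of $H$. ■
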